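# Good and Heavy: Block-MAP Thresholds of the Codes Between Polar and Reed-Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A polar code of fixed rate moves towards a Reed-Muller code as its design channel improves. We determine the threshold of these codes under block maximum a posteriori (MAP) decoding, for every pair of binary memoryless symmetric (BMS) design and transmission channels and for rates below the design capacity. If the design channel is a binary symmetric channel, the block error probability vanishes on every BMS channel whose capacity exceeds the rate. The same holds for Gaussian designs on Gaussian channels and for erasure designs on erasure channels. The proof rests on two general results. First, a decreasing monomial code of length $2^n$ and minimum distance at least $2^{n/2-O(\sqrt n)}$ has vanishing block error probability whenever its equivocation per bit vanishes on a slightly erased version of the channel. This distance condition is sharp. Second, on the binary symmetric and Gaussian channels, the fraction of capacity that a linear code attains as mutual information never decreases when the noise grows.

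**Index Terms**—Polar codes, Reed-Muller codes, decreasing monomial codes, MAP decoding, self-similarity

## I. Introduction

Let $N=2^n$ and $G(n):=F^{\otimes n}$, where

$$F:=\begin{bmatrix}1&0\\1&1\end{bmatrix}.$$

Label the rows of $G(n)$ by the words $b\in\{0,1\}^n$. Every set $\mathcal F$ of labels defines a code $\mathcal C(\mathcal F)$, spanned by the corresponding rows. Polar codes [1] use the rows that are *good* for a design channel $V$. Reed-Muller codes use the rows that are *heavy*, i.e., have large Hamming weight.

Geiger [2] studied both choices as subsets of the unit interval. He showed that the good set has measure $I(V)$, that the measure of the rows of weight at least $N^\rho$ jumps from one to zero at $\rho=1/2$, and that both sets are quasi self-similar. He left open what these properties imply for codes of finite length.

The two sets meet in a familiar object. A polar code of rate $R<I(V)$ uses only part of the good set, and to first order it uses the rows that are both good and heavy (Lemma 4). Mondelli, Hassani, and Urbanke [3] proposed sending such codes over a channel $W$ worse than $V$, as an interpolation between polar and Reed-Muller codes. On the basis of simulations for erasure and Gaussian channels, they conjectured that the MAP error probability decreases along this interpolation. The conjecture would imply that every intermediate code achieves capacity.

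The two endpoints are known to achieve capacity [1], [4]–[6], but neither proof covers the codes in between. Successive cancellation fails on them at every positive rate, and they lack the double transitivity of Reed-Muller codes. We prove the following.

1. For decreasing monomial codes whose rows all have weight at least $2^{n/2-O(\sqrt n)}$, small equivocation on a slightly erased channel implies vanishing block error probability (Proposition 2). No weaker weight condition suffices (Proposition 3). The boundary thus lies at the jump found in [2].
2. At rates below its design capacity, a polar code has a sharp block-MAP threshold on every BMS channel. The threshold is a limit of finite minimizations (Proposition 4).
3. The threshold equals $\min\{I(V),I(W)\}$ if $V$ is a binary symmetric channel (BSC) and $W$ is any BMS channel. It has the same value if both channels are Gaussian, or if both are binary erasure channels (BECs) (Proposition 6). This follows from a monotonicity property of all linear codes (Proposition 5).

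In particular, every member of the erasure and Gaussian interpolations of [3] achieves capacity in block error probability.

The closest earlier result on item 3 is due to Şaşoğlu [7]: under optimal decoding, a polar code for a BSC $V$ is reliable on every BMS channel of capacity at least $I(V)$. We need only capacity above $R$. The passage from bit to block error has been studied for Reed-Muller codes [6], [8] and, on erasure channels, for codes with large support weights [9]. Item 1 treats a whole class of codes on all BMS channels.

Our decoders combine estimates from many subspaces. This idea is due to Reeves and Pfister [5] and to Abbe and Sandon [6], [10]; see [11], [12] for later proofs of the Reed-Muller theorem. We control the overlap of the subspaces with Finner's inequality [13], in the manner of the tail bound for read-$k$ families [14].

## II. Preliminaries for Decreasing Codes

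All channels are BMS channels. Up to equivalence, such a channel maps a bit $x$ to $(\Theta,x\oplus E)$, where $\Theta\in[0,1]$ and $\mathbb P(E=1\mid\Theta)=(1-\Theta)/2$. The *noise* $(\Theta,E)$ is independent of the input. We write $I(W)$ for the capacity of $W$, and $W_\tau$ for $W$ followed by an erasure of probability $\tau$. The Gaussian tail function is $Q$, and the binary entropy function is $h_2$.

Let $X$ be uniform on a linear code $\mathcal C$, and let $Y$ be the output of $W$. We set

$$I(\mathcal C;W):=I(X;Y),\qquad H(\mathcal C;W):=H(X|Y),$$

and call the latter the *equivocation*. The block-MAP error probability is $P(\mathcal C;W)$. The MAP error probability of bit $i$ is $P_i(\mathcal C;W)$. A channel is *more capable* than another if it yields at least as much mutual information for every input distribution.

**Lemma 1.** *Let $\mathcal C\subseteq\mathcal C'$ be linear codes.*

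*(a) $P(\mathcal C;W)\le P(\mathcal C';W)$, and*

$$0\le H(\mathcal C';W)-H(\mathcal C;W)\le\dim\mathcal C'-\dim\mathcal C .$$

*(b) $I(\mathcal C;W_\tau)\ge(1-\tau)I(\mathcal C;W)$, and*

$$H(\mathcal C;W_\tau)\ge 2\tau I(W)\sum_iP_i(\mathcal C;W).$$

*(c) If $W$ is more capable than $W'$, then $I(\mathcal C;W)\ge I(\mathcal C;W')$. This applies when $W'$ is a BSC with $I(W')\le I(W)$.*

*Proof:* For (a), reveal the coset of $\mathcal C$ that contains the codeword. By symmetry, all cosets behave like $\mathcal C$.

For (b), let $\tilde Y$ be the output of $W_\tau$, and let the subscript $\sim i$ omit position $i$. Then

$$\frac{d}{d\tau}H(\mathcal C;W_\tau)=\sum_i I(X_i;Y_i|\tilde Y_{\sim i}).$$

The $i$-th term equals $I(X_i;Y_i)-I(Y_i;\tilde Y_{\sim i})$, which is non-decreasing in $\tau$. Hence $I(\mathcal C;W_\tau)$ is concave in $\tau$. It vanishes at $\tau=1$, which gives the first claim. By concavity in the input distribution, an input with probabilities $(q,1-q)$, $q\le1/2$, yields mutual information at least $2qI(W)$. So the $i$-th term is at least $2I(W)P_i(\mathcal C;W)$, which gives the second claim.

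For (c), exchange the channels one position at a time, conditioning on the other outputs. That the BSC is the least capable BMS channel of a given capacity is shown in [7], [15]. ∎

After relabeling the columns by $x\in\mathbb F_2^n$, row $b$ of $G(n)$ is the evaluation of the monomial $\prod_{i:\,b_i=0}x_i$. Its Hamming weight is $2^{w(b)}$, where $w(b):=\sum_i b_i$. The minimum distance of $\mathcal C(\mathcal F)$ is the smallest weight of a selected row.

**Definition 1** (Decreasing and Heavy Sets). A set $\mathcal F\subseteq\{0,1\}^n$ is *decreasing* if it is closed under changing a zero to a one, and under exchanging a one with a zero to its left. It is *$c$-heavy* if $w(b)\ge n/2-c\sqrt n$ for all $b\in\mathcal F$.

Decreasing sets were introduced in [16]. They are the finite-length counterpart of the quasi self-similar sets of [2]. If $\mathcal F$ is decreasing, expanding a monomial shows that $\mathcal C(\mathcal F)$ is invariant under each of the substitutions

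$$x_i\mapsto x_i+1,\qquad x_i\mapsto x_i+x_j\quad(j>i).\tag{1}$$

For $1\le k<\ell$, let $\mathcal M$ be the set of linear maps $M:\mathbb F_2^{\ell-k}\to\mathbb F_2^k$, and define the subspaces

$$A_M:=\{(Mz,z):z\in\mathbb F_2^{\ell-k}\}\subset\mathbb F_2^\ell .$$

**Lemma 2.** *Let $\xi_v$, $v\in\mathbb F_2^\ell\setminus\{0\}$, be independent. Suppose that each $f_M\ge0$ depends only on the $\xi_v$ with $v\in A_M$, and that $\mathbb Ef_M\le\alpha$. Then*

$$\mathbb E\prod_{M\in\mathcal M}f_M^{\,2^k/|\mathcal M|}\le\alpha^{2^k}.$$

*Proof:* Finner's inequality [13] states that $\mathbb E\prod_M f_M^{a_M}\le\prod_M(\mathbb Ef_M)^{a_M}$ whenever, for each variable, the exponents $a_M\geq 0$ of the functions depending on it sum to at most one. A non-zero vector belongs to at most a fraction $2^{-k}$ of the subspaces $A_M$. ∎

## III. Properties of Heavy Decreasing Codes

We begin with the product of a fixed code and a long Reed-Muller code.

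**Definition 2.** For a non-zero linear code $\mathcal A$, let

$$\sigma(\mathcal A;W):=\min_{\mathcal D}\frac{I(\mathcal D;W)}{\dim\mathcal D},$$

where $\mathcal D$ ranges over the non-zero linear subcodes of $\mathcal A$.

**Proposition 1.** *Fix $\mathcal A$, $W$, and $r<\sigma(\mathcal A;W)$. There is a $\delta>0$ such that, for all large $n$, every Reed-Muller code $\mathcal R$ of length $2^n$ and rate at most $r$ satisfies*

$$P(\mathcal A\otimes\mathcal R;W)\le\exp(-2^{\delta\sqrt n}).$$

*Proof:* See Appendix A. ∎

This proposition serves as a tool. For $\mathcal A=\mathbb F_2$ it says that Reed-Muller codes achieve capacity [6]. Subgroup conditions of the same kind appear for non-binary channels in [17] and for two users in [18]. Decoding a quotient first and then recursing follows [18].

The next result requires no product structure.

**Proposition 2.** *For every $c\ge0$ there is an $\eta>0$ with the following property. Fix $W$ with $I(W)>0$, and fix $0<\tau<1$. For all large $n$, every decreasing $c$-heavy set $\mathcal F\subseteq\{0,1\}^n$ with*

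$$H(\mathcal C(\mathcal F);W_\tau)\le\eta\,\tau I(W)\,N$$

*satisfies*

$$P(\mathcal C(\mathcal F);W)\le\exp(-2^{n^{1/5}}).$$

*Proof:* See Appendix B. ∎

The two hypotheses have separate roles. The symmetries (1) let us confine all bit errors to a sparse set that is determined by the noise in short, disjoint blocks. Heaviness provides Reed-Muller codes that run across these blocks and remove the remaining errors.

**Corollary 1.** *Let $\mathcal F_n\subseteq\{0,1\}^n$ be decreasing.*

*(a) Suppose the sets are $c$-heavy for a fixed $c$, and consider the family of BECs, of BSCs, or of Gaussian channels. If the bit-MAP error probability vanishes at one noise level, then the block-MAP error probability vanishes at every smaller noise level.*

*(b) Suppose $H(\mathcal C(\mathcal F_n);W_\tau)=o(N)$, where $I(W)>0$ and $0<\tau<1$. Then deleting $o(N)$ of the lightest rows leaves decreasing codes whose block error probability on $W$ vanishes.*

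*Proof:* For (a), let $W'$ be the noisier channel and $W$ the better one. By Fano's inequality, the equivocation on $W'$ is $o(N)$. By Lemma 1(c) and Proposition 2, it suffices that $W_\tau$ is more capable than $W'$ for some $\tau>0$. For BECs and BSCs, $W'$ is a degraded version of $W_\tau$ when $\tau$ is small. For Gaussian channels with signal-to-noise ratios $\gamma'<\gamma$, consider the ratio of the two mutual informations as a function of the input probability. It is continuous, smaller than one, and tends to $\gamma'/\gamma$ at both endpoints. Its supremum is therefore below one.

For (b), delete the rows with $w(b)<n/2-c_n\sqrt n$. For every constant value of $c_n$, Lemma 1(a) and Proposition 2 apply. Hence they also apply if $c_n\to\infty$ slowly enough. By Chebyshev's inequality, only $o(N)$ rows are then deleted. ∎

Heaviness cannot be relaxed. In particular, a minimum distance of $N^\rho$ is insufficient for every $\rho<1/2$.

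**Proposition 3.** *Let $c_n\to\infty$ and $0<R<1$. For large $n$ there are decreasing $c_n$-heavy sets whose codes have rate tending to $R$ and satisfy the following:*

- *the bit-MAP error probability vanishes on every channel with $I(W)>R$;*
- *the block-MAP error probability tends to one on every channel with $I(W)<1$.*

*Proof:* See Appendix C. ∎

## IV. Preliminaries for Polar Codes

Let $V$ be a design channel with $0<I(V)<1$, and let $Z$ denote the Bhattacharyya parameter. Write $V^0$ and $V^1$ for the worse and the better channel of one polarization step. Iterating defines $V^b$, with $b_1$ applied first. Put

$$\zeta_n(t):=2^{-2^{(n+t\sqrt n)/2}},\qquad \mathcal F_n(t):=\{b\in\{0,1\}^n:Z(V^b)\le\zeta_n(t)\}.$$

**Lemma 3.**

*(a) [1] We have $I(V^0)+I(V^1)=2I(V)$ and $I(V)\ge1-Z(V)$. Moreover,*

$$Z(V^1)=Z(V)^2,\qquad Z(V)\le Z(V^0)\le2Z(V)-Z(V)^2,$$

*with equality on the right for a BEC. For every $\mathcal F$, $P(\mathcal C(\mathcal F);V)\le\sum_{b\in\mathcal F}Z(V^b)$.*

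*(b) [16], [19] Every set of the form $\{b:Z(V^b)\le\zeta\}$ is decreasing.*

*(c) [20] For every real $t$, $|\mathcal F_n(t)|/N\to Q(t)I(V)$.*

**Definition 3** (Polar Codes and Good Prefixes). For $0<R<I(V)$, the polar code $\mathcal P_n(V,R)$ is spanned by the $\lfloor RN\rfloor$ rows with the smallest $Z(V^b)$. Ties are broken arbitrarily. We further set

$$\mathcal G_m:=\{a\in\{0,1\}^m:Z(V^a)\le4^{-m}\},\qquad \mathcal A_m:=\mathcal C(\mathcal G_m).$$

Lemma 3 gives $2^{-m}|\mathcal G_m|\to I(V)$ and $P(\mathcal A_m;V)\le2^{-m}$. It also shows that, for large $n$,

$$\mathcal C(\mathcal F_n(t_1))\subseteq\mathcal P_n(V,R)\subseteq\mathcal C(\mathcal F_n(t_2))\quad\text{if}\quad Q(t_1)<\frac{R}{I(V)}<Q(t_2).\tag{2}$$

The following lemma says that, up to few exceptions, a row is selected if its prefix is good and its suffix is heavy.

**Lemma 4.** *Fix $t$ and $m$. For large $n$, the set $\mathcal F_n(t)$ is $c$-heavy with a constant $c$, and*

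$$\mathcal G_m\times\mathcal B_n\subseteq\mathcal F_n(t)\subseteq(\mathcal G_m\times\mathcal H_n)\cup\mathcal E_n ,$$

*where, as $n\to\infty$:*

- *$\mathcal C(\mathcal H_n)$ is a Reed-Muller code whose rate tends to $Q(t)$;*
- *the rate of $\mathcal C(\mathcal B_n)$ is at least $(1-4^{-m})Q(t)-o(1)$;*
- *$|\mathcal E_n|\le(\epsilon_m+o(1))N$, with $\epsilon_m\to0$ as $m\to\infty$.*

*Proof:* Since $Z(V^b)\ge Z(V)^{2^{w(b)}}$, every $b\in\mathcal F_n(t)$ satisfies $w(b)\ge(n+t\sqrt n)/2-C$, where $C$ depends only on $V$. This proves heaviness. Let $\mathcal H_n$ consist of the words of length $n-m$ with at least $(n+t\sqrt n)/2-C-m$ ones. Its rate follows from the central limit theorem.

Let $\mathcal E_n$ consist of the elements of $\mathcal F_n(t)$ whose prefix lies outside $\mathcal G_m$. Each of them has capacity at least $1-\zeta_n(t)$. Conservation of capacity gives the claimed bound with

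$$\epsilon_m:=2^{-m}\sum_{a\notin\mathcal G_m}I(V^a)\le I(V)-(1-4^{-m})2^{-m}|\mathcal G_m| .$$

Finally, let $U$ be the BEC with erasure probability $4^{-m}$, and let $\mathcal B_n:=\{a':Z(U^{a'})\le\zeta_n(t)\}$. For $a\in\mathcal G_m$ we have $Z(V^{aa'})\le Z(U^{a'})$, which gives the first inclusion. For every $t'>t$ and large $n$ we have $\zeta_{n-m}(t')\le\zeta_n(t)$. Applying Lemma 3(c) to $U$ gives the rate bound. ∎

**Example 1.** Let $I(W)<I(V)$. By polarization, for large $m$ some $a\in\mathcal G_m$ has $I(W^a)$ arbitrarily close to zero. Successive cancellation must decode the rows with prefix $a$ from independent uses of $W^a$. By (2) and Lemma 4, these rows form a code whose rate is bounded away from zero. So successive cancellation decoding of $\mathcal P_n(V,R)$ fails on $W$ for every $R>0$.

## V. Properties of Polar Codes under MAP Decoding

We first determine the threshold for an arbitrary pair of channels.

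**Proposition 4.** *Let $V$ and $W$ be BMS channels with $0<I(V)<1$. The limit*

$$R^*(V,W):=I(V)\lim_{m\to\infty}\sigma(\mathcal A_m;W)$$

*exists and is at most $\min\{I(V),I(W)\}$. For $0<R<I(V)$,*

$$\lim_{n\to\infty}P(\mathcal P_n(V,R);W)=\begin{cases}0,&R<R^*(V,W),\\1,&R>R^*(V,W).\end{cases}$$

*Proof:* See Appendix D. ∎

To evaluate the limit, we must compare the mutual information of an arbitrary linear code on two channels.

**Proposition 5.** *For every binary linear code $\mathcal D$, the ratio*

$$\frac{I(\mathcal D;W)}{I(W)}$$

*is non-increasing as $W$ improves within the family of BECs, of BSCs, or of binary-input Gaussian channels.*

*Proof:* See Appendix E. ∎

For BECs this is the concavity in Lemma 1(b). The other two cases depend on linearity. Indeed, for a single biased input bit on the BSC, the ratio moves in the opposite direction.

**Proposition 6.** *Let $0<I(V)<1$, and assume one of the following:*

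1. *$V$ is a BSC and $W$ is any BMS channel;*
2. *$V$ and $W$ are binary-input Gaussian channels;*
3. *$V$ and $W$ are BECs.*

*Then $R^*(V,W)=\min\{I(V),I(W)\}$. At every smaller rate $R>0$,*

$$P(\mathcal P_n(V,R);W)\le2^{-N^{1/2-o(1)}}.$$

*Proof:* See Appendix F. ∎

The erasure interpolation of [3] sends the polar code designed for erasure probability $\alpha\epsilon$ over the BEC with erasure probability $\epsilon$. The Gaussian interpolation scales the noise variance by $\alpha$ in the same way. By Proposition 6, both achieve capacity for every $\alpha\in(0,1]$.

**Example 2.** Order the rows of $G(n)$ once, using a BSC of capacity $0.99$. For every $R<0.99$, the first $\lfloor RN\rfloor$ rows span a code whose block-MAP error probability vanishes on all BMS channels of capacity greater than $R$.

Some assumption on the pair of channels is necessary.

**Example 3.** Let $V$ be the BEC and $W$ the BSC of capacity $1/2$, with crossover probability $p\approx0.11$. Let $\mathcal D\subseteq\mathcal A_m$ be spanned by the rows with $a_1=1$. Its words repeat each symbol twice, so

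$$I(\mathcal D;W)\le2^{m-1}I(W^1),\qquad I(W^1)=h_2(2p(1-p))<0.714 .$$

On the other hand, $2^{1-m}\dim\mathcal D\to I(V^1)=3/4$. Hence $R^*(V,W)<0.476$.

## VI. Discussion & Outlook

The properties identified in [2] have an operational meaning. The good set determines the MAP threshold of a polar code through its finite approximations $\mathcal G_m$. The decreasing property localizes decoding errors. The jump of the heavy set at $\rho=1/2$ marks the smallest minimum distance for which bit and block thresholds agree throughout the class of decreasing codes.

Three questions remain. First, we have proved the capacity statement implied by the conjecture of [3], but not the conjectured monotonicity at finite length.

Second, [3] also proposes an interpolation for a general channel $W$, in which $V$ is a mixture of $W$ and a perfect channel. Proposition 4 gives its threshold, but we do not know whether this threshold always equals $I(W)$. The analog of Proposition 5 for such mixtures would suffice.

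Third, our results concern MAP decoding, and they do not provide an efficient decoder.

## Appendix A: Proof of Proposition 1

Let $L$ be the length of $\mathcal A$, and let $s\ge0$ be the order of $\mathcal R$. A codeword of $\mathcal A\otimes\mathcal R$ is a polynomial map $X:\mathbb F_2^n\to\mathcal A$ of degree at most $s$. Let $Y_v$ be the channel output for the block $X(v)$. Set

$$\delta_0:=\tfrac12(\sigma(\mathcal A;W)-r),\qquad k:=\lfloor\delta_0\sqrt n\rfloor .$$

Passing from $j+1$ to $j$ variables raises the rate of an order-$s$ Reed-Muller code by $2^{-j-1}\binom js\le1/(2\sqrt j)$. For large $n$, the code in $n-k$ variables therefore has rate at most $r+\delta_0$.

For the product code in $j$ variables, let $\pi_a^j$ be the law of $Y_{\sim0}$ given $X(0)=a$. Let $Z_j(a)$ be the Bhattacharyya coefficient of $\pi^j_0$ and $\pi^j_a$. Adding a constant codeword shows that $Z_j(a)$ is also the coefficient of $\pi^j_{a'}$ and $\pi^j_{a'+a}$.

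*A weak estimate.* Let $j=n-k$. The chain rule, data processing, and translation invariance give

$$(r+\delta_0)2^j\dim\mathcal A\ \ge\ I(X;Y)=\sum_v\big[I(\mathcal A;W)-I(Y_v;Y_{<v})\big]\ \ge\ 2^j\big[I(\mathcal A;W)-I(X(0);Y_{\sim0})\big].$$

Hence $I(X(0);Y_{\sim0})\ge\delta_0$.

Let $\|a\|:=\sqrt{1-Z_j(a)}$. This is a Hellinger distance, so it is subadditive. Fix $\beta>0$ with $\sqrt2\,L2^L\beta<\delta_0$.

Suppose that $\|a\|<\beta$ for all $a\in\mathcal A$. Then each $\pi_a^j$ is within total variation distance $\sqrt2\beta$ of $\pi_0^j$. These laws thus share a common part of mass at least $1-\sqrt2\,2^L\beta$, which forces $I(X(0);Y_{\sim0})<\delta_0$. This contradiction shows that $\|a\|\ge\beta$ for some $a$.

Let $\mathcal D$ be the span of $\{a:\|a\|<\beta/L\}$. Each element of $\mathcal D$ is a sum of at most $L$ such vectors, so $\mathcal D\ne\mathcal A$. Moreover,

$$Z_{n-k}(a)\le1-\beta^2/L^2\qquad(a\notin\mathcal D).\tag{3}$$

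*Amplification.* We claim that

$$Z_n(a)\le Z_{n-k}(a)^{2^k}.\tag{4}$$

The restriction of the code to any $A_M\subset\mathbb F_2^n$ is the code in $n-k$ variables. Let $f_M$ be the square root of the likelihood ratio of $\pi_a^{n-k}$ to $\pi_0^{n-k}$, evaluated on the outputs in $A_M\setminus\{0\}$.

This ratio does not change when the outputs are flipped along a codeword that vanishes at $0$. Therefore

$$\mathbb E[f_M|X=x]=Z_{n-k}(a)\ \text{ if }x(0)=0,\qquad \mathbb E[1/f_M|X=x]=Z_{n-k}(a)\ \text{ if }x(0)=a .$$

Given $X=x$, the outputs are independent. Put $\Lambda:=\prod_Mf_M^{2^k/|\mathcal M|}$. By Lemma 2, both $\int\Lambda\,d\pi_0^n$ and $\int\Lambda^{-1}d\pi_a^n$ are at most $Z_{n-k}(a)^{2^k}$. On the set where both laws have positive density, $0<\Lambda<\infty$ almost everywhere. The Cauchy–Schwarz inequality on this set gives (4).

*Decoding.* Estimate each $X(v)$ from $Y_{\sim v}$ by maximum likelihood. By (3), (4), and the union bound, all estimates are correct modulo $\mathcal D$, except with probability at most

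$$2^{n+L}\exp(-2^k\beta^2/L^2).$$

This identifies the coset of $\mathcal D\otimes\mathcal R$ that contains $X$. If $\mathcal D\neq\{0\}$, then $\sigma(\mathcal D;W)\ge\sigma(\mathcal A;W)$, and we repeat the argument for $\mathcal D$ with the same constants. The procedure ends after at most $L$ stages. The claim follows for any $\delta\in(0,\delta_0)$. ∎

## Appendix B: Proof of Proposition 2

Choose $q\in(0,1/2)$ with $h_2(q)<Q(2c+1)$, and set

$$\eta:=q/16,\qquad m:=\lfloor\sqrt n\rfloor,\qquad k:=\lceil n^{1/5}\rceil+2 .$$

Write positions as $(u,v)$, with $u\in\mathbb F_2^m$ and $v\in\mathbb F_2^{n-m}$. The positions with a fixed $v$ form a *block*. Those with a fixed $u$ form a *strand*. Let $\mathcal C'$ be the restriction of $\mathcal C(\mathcal F)$ to the positions with $x_{m+1}=\dots=x_{m+k}=0$.

*Step 1: The restricted code has a small bit error probability.* For $0\le s\le k$, let $\mathcal F^s$ consist of the words that lie in $\mathcal F$ after $b_{m+1},\dots,b_{m+s}$ have been set to one. These sets increase with $s$, and $\mathcal F^0=\mathcal F$.

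Fix $s<k$ and put $j:=m+s+1$. Let $f$ be the indicator of $\mathcal F^s$, and let $\hat f(i):=\mathbb E[f(b)(2b_i-1)]$ for uniform $b$. Then

$$(|\mathcal F^{s+1}|-|\mathcal F^s|)/N=\hat f(j).$$

The set $\mathcal F^s$ is closed under exchanging a one in position $j$ with a zero in a position $i\le m$. Hence $\hat f(i)\ge\hat f(j)\ge0$ for all $i\le m$. Bessel's inequality gives $m\hat f(j)^2\le\operatorname{Var}f\le1/4$. Summing over $s$,

$$|\mathcal F^k|-|\mathcal F|\le\frac{k}{2\sqrt m}\,N=o(N).$$

The code $\mathcal C(\mathcal F^k)$ is the direct sum of $2^k$ copies of $\mathcal C'$. By Lemma 1(a), for large $n$,

$$H(\mathcal C';W_\tau)\le2\eta\,\tau I(W)\,2^{n-k}.$$

Since $\mathcal C'$ is translation invariant, Lemma 1(b) gives $P_i(\mathcal C';W)\le\eta$ for every $i$.

*Step 2: The errors can be confined.* Write the positions of $\mathcal C'$ as $(u,z)$, with $z\in\mathbb F_2^{n-m-k}$. Let $e_u$ indicate that the bit-MAP decision of $\mathcal C'$ at $(u,0)$ is wrong or tied. By linearity and symmetry, $e_u$ is a function of the noise alone. Step 1 gives $\mathbb Ee_u\le2\eta$.

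Let $p_u(\xi)$ be the conditional mean of $e_u$, given that the noise in the block $z=0$ equals $\xi$. In the full code, let $\xi_v$ be the noise in block $v$. Call the position $(u,v)$ *suspect* if $p_u(\xi_v)>1/8$. By Markov's inequality, this has probability at most $16\eta=q$. Within a strand, these events are independent.

Fix $(u,v)$. By (1), for each $M$ the positions

$$(u',\,v+(Mz,z)),\qquad u'\in\mathbb F_2^m,\ z\in\mathbb F_2^{n-m-k},$$

carry a copy of $\mathcal C'$, whose block $z=0$ is block $v$. Decode the bit $(u,v)$ in every copy and take a majority vote. Let $e^M$ indicate a wrong or tied decision in copy $M$.

Condition on a value of $\xi_v$ for which $(u,v)$ is not suspect. Then $\mathbb E\,9^{e^M}\le2$ for every $M$. Lemma 2, applied to the remaining blocks, gives

$$\mathbb E\prod_M9^{\,e^M2^k/|\mathcal M|}\le2^{2^k}.$$

If the vote fails, at least half of the $e^M$ equal one, and the product is at least $3^{2^k}$. So the vote fails with conditional probability at most $(2/3)^{2^k}$. Consequently, except with probability $N(2/3)^{2^k}$, every wrong vote occurs at a suspect position.

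*Step 3: The remaining errors can be removed.* By heaviness, the restriction of a codeword to a strand belongs to the Reed-Muller code $\mathcal R$ of order $\lfloor n/2+c\sqrt n\rfloor$ in $n-m$ variables. The rate of $\mathcal R$ tends to

$$1-Q(2c+1)<1-h_2(q).$$

By Proposition 1 with $\mathcal A=\mathbb F_2$, its block error probability on the BSC with crossover probability $q$ is at most $\exp(-2^{\delta\sqrt{n-m}})$.

The suspect positions of a strand can be coupled to lie inside a set $S$ that contains each position independently with probability $q$. Consider the event that some non-zero word of $\mathcal R$ has at least half of its support in $S$. On this event, minimum-distance decoding of the error pattern $S$, with random tie-breaking, fails with probability at least $1/2$. The event therefore has probability at most $2\exp(-2^{\delta\sqrt{n-m}})$.

Outside this event, minimum-distance decoding corrects *every* error pattern contained in $S$. We apply this decoder to the votes in each strand. It does not need to know which positions are suspect. The total error probability is at most

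$$N(2/3)^{2^k}+2^{m+1}\exp(-2^{\delta\sqrt{n-m}}),$$

which is below $\exp(-2^{n^{1/5}})$ for large $n$. Block-MAP decoding does at least as well. ∎

## Appendix C: Proof of Proposition 3

We may assume $c_n\le n$. Choose $j=j_n\to\infty$ with $2^j=o(\log c_n)$. Let $\mathcal F_n$ be the union of a Reed-Muller index set with rate tending to $R$ and the set

$$\mathcal T_n:=\{1^ja:\ a\in\{0,1\}^{n-j},\ w(a)\ge n/2-c_n\sqrt n\}.$$

Both sets are decreasing, and both are $c_n$-heavy for large $n$. Also, $|\mathcal T_n|\le2^{-j}N=o(N)$.

Suppose $I(W)>R$, and choose $\tau>0$ with $I(W_\tau)>R$. Proposition 1, Fano's inequality, and Lemma 1(a) give $H(\mathcal C(\mathcal F_n);W_\tau)=o(N)$. By Lemma 1(b) and translation invariance, the bit error probability on $W$ vanishes.

Every BMS channel with $I(W)<1$ is a degraded version of a BEC with some erasure probability $\epsilon>0$ [21, Ch. 4]. By Lemma 1(a), it remains to show that $\mathcal C(\mathcal T_n)$ fails on this BEC.

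This code repeats each symbol of a code of length $N'=2^{n-j}$ exactly $2^j$ times. By Chebyshev's inequality, the shorter code has redundancy at most $N'/c_n^2$. Each of its symbols is erased independently with probability $\epsilon^{2^j}$, which exceeds $1/c_n$ for large $n$. With probability tending to one, at least $N'/(2c_n)$ symbols are erased. The codewords consistent with the output then form an affine space whose dimension tends to infinity. ∎

## Appendix D: Proof of Proposition 4

Write $\sigma_m:=\sigma(\mathcal A_m;W)\in[0,1]$ and $r:=R/I(V)$.

*Achievability.* Suppose $r<\limsup_m\sigma_m$, which implies $I(W)>0$. Choose $t$ and $\tau>0$ with

$$r<Q(t)<(1-\tau)\limsup_m\sigma_m .$$

By Lemma 1(b), there are arbitrarily large $m$ with $Q(t)<\sigma(\mathcal A_m;W_\tau)$. For each such $m$, Proposition 1 and Fano's inequality give

$$H(\mathcal A_m\otimes\mathcal C(\mathcal H_n);W_\tau)=o(N).$$

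By Lemmas 4 and 1(a),

$$\limsup_{n\to\infty}\frac1N H(\mathcal C(\mathcal F_n(t));W_\tau)\le\epsilon_m .$$

The left-hand side does not depend on $m$, so it is zero. The sets $\mathcal F_n(t)$ are decreasing and $c$-heavy. By Proposition 2, their block error probability on $W$ vanishes. By (2), so does that of $\mathcal P_n(V,R)$.

*Converse.* Suppose $r>\liminf_m\sigma_m$. Choose $t$ and $m$ with

$$\sigma_m<(1-4^{-m})Q(t),\qquad Q(t)<r,$$

and let $\mathcal D\subseteq\mathcal A_m$ attain $\sigma_m$. By (2) and Lemma 4, $\mathcal P_n(V,R)$ contains $\mathcal D\otimes\mathcal C(\mathcal B_n)$.

Regard this subcode as a code of length $2^{n-m}$ for the memoryless channel that sends a word of $\mathcal D$ through $W$. By symmetry, this channel has capacity $I(\mathcal D;W)=\sigma_m\dim\mathcal D$. The rate of the subcode exceeds this capacity by a constant. By the strong converse to the channel coding theorem, its error probability tends to one. Lemma 1(a) transfers this to $\mathcal P_n(V,R)$.

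No $r\in(0,1)$ can satisfy both conclusions, so $\sigma_m$ converges. Taking $\mathcal D=\mathcal A_m$ in Definition 2 shows that the limit is at most $I(W)/I(V)$. ∎

## Appendix E: Proof of Proposition 5

The erasure case is Lemma 1(b). For the other cases, we measure information in nats. The BSC with crossover probability $(1-\theta)/2$ has capacity

$$J(\theta):=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)},\qquad\text{with}\qquad J''(\theta)=\frac1{1-\theta^2}.$$

Delete the coordinates that vanish on all of $\mathcal D$. By the chain rule, it suffices to prove the claim for each term

$$K:=I(X_i;Y_i|Y_{<i})=\mathbb E[J(\Theta)-J(\Theta\Delta)],\qquad \Delta:=\mathbb E[(-1)^{X_i}|Y_{<i}].\tag{5}$$

Here $\Theta$ belongs to the $i$-th channel use and is independent of $\Delta$.

Let $\mathbb E_0$ and $\operatorname{Var}_0$ refer to transmission of the all-zero word. Under this law the outputs are independent. Flipping the outputs along a codeword $x$ multiplies $\Delta$ by $(-1)^{x_i}$. Hence, if a statistic $T$ of $Y_{<i}$ is unchanged by all such flips, then $(\Delta,T)$ and $(-\Delta,T)$ have the same unconditional law, and

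$$\mathbb E_0[\phi(\Delta)T]=\mathbb E[(1+\Delta)\phi(\Delta)T].\tag{6}$$

Indeed, the left-hand side equals the expectation given $X_i=0$, and this conditional law has density $1+\Delta$.

We combine (6) with the Poincaré inequalities for independent Bernoulli and Gaussian variables [22, Ch. 3]. Variance bounds for the conditional mean play a related role in [5].

*Proof for BSCs:* Let $0<\theta<1$, and put

$$\mu_k:=\mathbb E\Delta^{2k},\qquad \omega_k:=\frac{\theta^{2k}}{2k(2k-1)J(\theta)} .$$

By (5), $K/J(\theta)=1-\Psi$ with $\Psi:=\sum_k\omega_k\mu_k$. We show that $\Psi'\ge0$, where primes denote derivatives in $\theta$. Degradation gives $\mu_k'\ge0$ for all $k$.

For $k=1$ we need a stronger bound. Let $p(y)$ be the law of $Y_{<i}$, and let $y^j$ be $y$ with bit $j$ flipped. Both $p$ and $p\Delta$ solve

$$\theta\,\partial_\theta f(y)=\tfrac12\sum_j\big(f(y)-f(y^j)\big).$$

Differentiating $\mu_1=\sum_y(p\Delta)^2/p$ therefore gives

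$$\theta\mu_1'=\tfrac12\sum_j\mathbb E\big(\Delta(Y)-\Delta(Y^j)\big)^2 .$$

The squared differences are unchanged by codeword flips, so $\mathbb E$ may be replaced by $\mathbb E_0$. The Bernoulli Poincaré inequality states that

$$\operatorname{Var}_0\Delta\le\frac{1-\theta^2}{4}\sum_j\mathbb E_0\big(\Delta(Y)-\Delta(Y^j)\big)^2 .$$

By (6), $\operatorname{Var}_0\Delta=\mu_1-\mu_1^2\ge\mu_1-\mu_2$. Hence

$$\theta\mu_1'\ge\frac{2(\mu_1-\mu_2)}{1-\theta^2}.\tag{7}$$

We also have

$$\sum_k\omega_k'=0,\qquad \theta\omega_k'\le2k\,\omega_k,\qquad 0\le\mu_1-\mu_k\le(k-1)(\mu_1-\mu_2).$$

The series for $\Psi$ may be differentiated term by term, because $\theta<1$ and $\mu_k'=O(k)$. With (7), we obtain

$$\begin{aligned}
\theta\Psi'&\ge\omega_1\theta\mu_1'-\sum_k\theta\omega_k'(\mu_1-\mu_k)\\
&\ge\frac{\mu_1-\mu_2}{J(\theta)}\left[\frac{\theta^2}{1-\theta^2}-\sum_{k\ge1}\frac{k-1}{2k-1}\theta^{2k}\right]\ge0 .
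\end{aligned}$$

This proves the claim for BSCs. ∎

*Proof for Gaussian channels:* Normalize the outputs as $Y_j=\gamma(-1)^{X_j}+\sqrt\gamma\,\nu_j$, with independent standard normal $\nu_j$. Then $\Theta=|\tanh Y_i|$. Write

$$\Delta=\tanh U,\qquad S:=1-\Delta^2 .$$

The function $U$ of $Y_{<i}$ is smooth, has a bounded gradient, and does not depend on $\gamma$. For $x=\tanh u$, define

$$\iota_\gamma(x):=\mathbb E[J(\Theta)-J(\Theta x)],\qquad \kappa(u):=\mathbb E\,\frac{\Theta^2(1-x^2)}{1-\Theta^2x^2}.$$

Thus $\iota_\gamma(x)$ is the mutual information for a $\pm1$ input with mean $x$, and $K=\mathbb E\,\iota_\gamma(\Delta)$.

The minimum mean-square error for this input is $(1-x^2)(1-\kappa(u))$. By the I-MMSE identity [23], it equals $2\partial_\gamma\iota_\gamma(x)$. Direct differentiation gives $\partial_x^2\iota_\gamma(x)=-\kappa(u)/(1-x^2)$, which is bounded in $x$.

Realize the noises $\sqrt\gamma\,\nu_j$ as Brownian motions in $\gamma$. Then $\Delta$ is a martingale with quadratic variation $S^2|\nabla U|^2d\gamma$. Itô's formula gives

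$$2K'=\mathbb E[S(1-\kappa(U))]-\mathbb E[S\kappa(U)|\nabla U|^2].\tag{8}$$

Let $g(u):=e^{-u^2/(4\gamma)}$. We will prove that

$$\kappa(u)\ge\kappa(0)g(u)^2\tag{9}$$

and

$$\mathbb E[Sg(U)^2|\nabla U|^2]\ge\mathbb E[S(1-g(U)^2)].\tag{10}$$

Substituting these two inequalities into (8) gives

$$K'\le\tfrac12(1-\kappa(0))\,\mathbb ES=\partial_\gamma\iota_\gamma(0)\,\mathbb ES .$$

Since $J(\Theta x)\le x^2J(\Theta)$, we also have $K\ge\iota_\gamma(0)\,\mathbb ES$. Hence $K/\iota_\gamma(0)$ is non-increasing in $\gamma$, as claimed.

To prove (9), let $h=\gamma+\sqrt\gamma\,\nu$ with $\nu$ standard normal. Given $|\tanh h|=\Theta$, the sign of $h$ has mean $\Theta$. The addition formula for $\tanh$ therefore gives

$$\kappa(u)=\tfrac12\mathbb E[\tanh(h+u)+\tanh(h-u)]=\mathbb E\,\rho(u+\sqrt\gamma\,\nu),$$

where $\rho(s):=\frac12[\tanh(\gamma+s)+\tanh(\gamma-s)]$ is positive and even. Shifting the Gaussian density,

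$$\kappa(u)=e^{-u^2/(2\gamma)}\,\mathbb E\big[\rho(\sqrt\gamma\,\nu)\cosh(u\nu/\sqrt\gamma)\big]\ge g(u)^2\kappa(0).$$

To prove (10), let $\phi(u):=\int_0^u(1-\tanh s)g(s)\,ds$. The statistic $|\nabla U|^2$ is unchanged by codeword flips. The Gaussian Poincaré inequality and (6) give

$$\operatorname{Var}_0\phi(U)\le\gamma\,\mathbb E_0[(1-\Delta)^2g(U)^2|\nabla U|^2]=\gamma\,\mathbb E[Sg(U)^2|\nabla U|^2].$$

Under the all-zero word, the sign of $U$ has conditional mean $|\Delta|$ given $|U|$. Also, $\frac12(\phi(u)-\phi(-u))=\int_0^ug$. Conditioning on $|U|$ thus gives

$$\operatorname{Var}_0\phi(U)\ge\mathbb E\Big[S\Big(\int_0^Ug\Big)^2\Big].$$

Finally, the square $[0,|u|]^2$ contains a quarter disc of radius $|u|$. Hence

$$\Big(\int_0^ug\Big)^2\ge\frac\pi2\int_0^{|u|}s\,g(s)\,ds=\pi\gamma(1-g(u))\ge\gamma(1-g(u)^2).$$

The last three displays imply (10). ∎

## Appendix F: Proof of Proposition 6

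Let $\lambda:=\min\{1,I(W)/I(V)\}$. In all three cases, every linear code $\mathcal D$ satisfies

$$I(\mathcal D;W)\ge\lambda\,I(\mathcal D;V).\tag{11}$$

In cases 2 and 3, this follows from Proposition 5 if $I(W)\le I(V)$, and from degradation otherwise. In case 1, first replace $W$ by the BSC of the same capacity, using Lemma 1(c).

Every non-zero $\mathcal D\subseteq\mathcal A_m$ has $P(\mathcal D;V)\le2^{-m}$. By Fano's inequality,

$$I(\mathcal D;V)\ge\big(1-2^{-m}-h_2(2^{-m})\big)\dim\mathcal D .$$

Together with (11), this gives $\lim_m\sigma(\mathcal A_m;W)\ge\lambda$. Proposition 4 now yields $R^*(V,W)=\min\{I(V),I(W)\}$.

For the error bound, we use the threshold theorems of Tillich and Zémor [24], [25]. Suppose a linear code of minimum distance $d$ has block error probability at most $1/4$ on a BEC, BSC, or Gaussian channel. Then, at any fixed smaller noise level in the same family, its block error probability is at most $e^{-\beta d}$, where $\beta>0$ depends only on the two levels.

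Here $d\ge N^{1/2-o(1)}$ by (2) and Lemma 4. We take as the first level a channel slightly noisier than $W$ whose capacity still exceeds $R$. This proves the bound when $W$ belongs to the same family as $V$.

For a general $W$ in case 1, choose a BSC $W'$ with $R<I(W')<I(W)$, and let $P'$ be the block error probability on $W'$. The MAP error probability is at most the equivocation in bits. By Lemma 1(c) and Fano's inequality,

$$P(\mathcal P_n(V,R);W)\le H(\mathcal P_n(V,R);W')\le h_2(P')+NP'\le2^{-N^{1/2-o(1)}} .$$

This completes the proof. ∎
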